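# The eigenvalues of nonlocal means exceed −3/5: sharp thresholds for plug-and-play FISTA and ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard nonlocal means (NLM) averages over a square search window. Cutting off the weights at this window destroys positive semidefiniteness, on which the convergence theory of plug-and-play (PnP) FISTA and ADMM with kernel denoisers rests. We ask how negative the eigenvalues of the NLM matrix can become. In dimension $d$, for every window radius and patch size, their infimum is $-(2^d-1)/(2^d+1)$. This is $-1/3$ for signals and $-3/5$ for images. If the Gaussian affinity is replaced by a general positive semidefinite one, the sharp constant has $3^d$ in place of $2^d$. No planar window that extends in four or more directions has a better worst case than the square. For inpainting with standard NLM, it follows that PnP-FISTA converges on every one-dimensional signal, but can diverge on images at every step size. On images, the largest momentum that is always safe is exactly $1/3$, and the largest safe ADMM parameter is exactly $8/3$.

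## I. Introduction

Plug-and-play methods solve an inverse problem by running a proximal algorithm with a denoiser in the role of the proximal map [1]. When the denoiser is NLM [2] with frozen weights, it is a matrix $W=D^{-1}K$. The kernel $K$ is obtained by computing Gaussian affinities between patches and discarding those that fall outside a square window. Here $D$ holds the row sums of $K$.

Gavaskar and Chaudhury [3] proved that PnP-ISTA converges for inpainting with this denoiser. Their argument uses Gershgorin disks and applies to the square window as it is. They asked whether the analysis extends to FISTA and ADMM. Their step size range has since been enlarged to $0<\gamma<2$ [4], [5], and there are now convergence theorems for PnP-ADMM [4], [6], [7], [9] and PnP-FISTA [7], [8]. The latter two groups of results assume that the eigenvalues of $W$ lie in $[0,1]$. This is arranged by tapering the window with a hat function, following [1], and it is known that the untapered window does not guarantee it [9].

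Thus the denoiser of [3] is not covered by the theory that came after it. We have found no work that asks how far it is from being covered. This suggests the following questions:

(i) How negative can an eigenvalue of standard NLM be?

(ii) Does the answer come from the Gaussian affinity or from the shape of the window?

(iii) For which parameters do PnP-FISTA and PnP-ADMM converge with standard NLM?

The closest results are in graph theory and probability. Liu and Ning [10] proved a sharp bound on the largest Laplacian eigenvalue of an unweighted graph with no large induced star, and Adak et al. [11] refined it. Both papers split a test vector by sign, as we do. In fact, [10, Lemma 2.2] gives inequality (6) below with $\beta$ replaced by the largest independence number of a neighborhood. That version would suffice for the non-strict lower bound in Theorem 2(i). A related inequality is $\Pr(|X+Y|\le1)<2\Pr(|X-Y|\le1)$ for independent, identically distributed real variables [12], extended to higher dimensions in [13]. Integrals of nonnegative positive definite functions over different intervals, which arise in Theorem 2(ii), are compared in [14].

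**Contributions.**

(i) We find the exact worst-case eigenvalue for an arbitrary window and a class of affinities that contains the Gaussian (Theorem 1). For square windows, we obtain the sharp constants for NLM and for general positive semidefinite affinities, and they differ (Theorem 2).

(ii) We show that the square is optimal among planar windows with at least four directions (Theorem 3).

(iii) We prove linear convergence of PnP-FISTA and PnP-ADMM with standard NLM on explicit parameter ranges (Theorem 5), and show that these ranges cannot be enlarged (Theorem 6). We also find the least damping that makes full momentum safe (Proposition 7).

**Organization.** Section II fixes the setting, and Section III states the results. Section IV gives examples and comparisons, and Section V concludes. All proofs are in Section VI.

## II. Problem statement

The set of pixels is $\mathcal I=\{1,\dots,N\}^d$, with $N\ge2$. A *window* is a finite set $\Omega\subset\mathbb Z^d$ with $0\in\Omega=-\Omega$. The *square window* of radius $r\ge1$ is $\{-r,\dots,r\}^d$. Two distinct pixels $i,j$ are *adjacent* if $i-j\in\Omega$, and this defines the *window graph*.

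An *affinity* is a symmetric matrix $G$, indexed by $\mathcal I$, with positive entries. The associated denoiser is
$$
W=D^{-1}K,\qquad K_{ij}=\begin{cases}G_{ij},& i-j\in\Omega,\\ 0,&\text{otherwise},\end{cases}\qquad D=\operatorname{diag}(K\mathbf 1).
$$
It is row-stochastic and self-adjoint for the inner product $x^\top Dx'$. Hence its eigenvalues are real and at most $1$, and
$$
\lambda_{\min}(W)=\min_{x\ne0}\frac{x^\top Kx}{x^\top Dx}.\tag{1}
$$

In NLM, $G_{ij}=\exp(-\|\zeta_i-\zeta_j\|^2/h^2)$. Here $h>0$ is the bandwidth, and $\zeta_i$ is the square patch of radius $p\ge0$ centered at $i$ in a guide image. Patches may be padded at the boundary in any manner. As in [3], the guide is fixed and is otherwise arbitrary.

We call $G$ *completely positive* if it lies in the closed convex cone generated by the matrices $\phi\phi^\top$ with $\phi\ge0$. Such a matrix is positive semidefinite. The NLM affinity is completely positive because
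$$
e^{-\|\zeta_i-\zeta_j\|^2/h^2}=\text{const}\cdot\int e^{-2\|\zeta_i-\xi\|^2/h^2}\,e^{-2\|\zeta_j-\xi\|^2/h^2}\,d\xi .
$$
The same identity covers the Gaussian bilateral filter. Complete positivity survives positive diagonal scaling and the addition of a nonnegative diagonal. So the symmetrized NLM of [1], built with an untapered window, is covered as well.

The data term is $\frac12\|Ax-y\|^2$. For inpainting, $A$ selects the observed pixels, and we put $H=A^\top A$ and $b=A^\top y$. The *scaled* algorithms of [7], which are used for other forward models, have $H=D^{-1}A^\top A$ and $b=D^{-1}A^\top y$.

PnP-FISTA with step size $\gamma>0$ starts from $x_{-1}=x_0$ and iterates
$$
v_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad x_{k+1}=Pv_k+q,\tag{2}
$$
where $P=W(I-\gamma H)$ and $q=\gamma Wb$. We assume that $\alpha_k\in[0,1]$ and $\alpha_k\to\alpha$, and call $\alpha$ the *momentum*. The usual FISTA sequence [15] has $\alpha=1$, while PnP-ISTA has $\alpha_k=0$.

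PnP-ADMM with parameter $\rho>0$ iterates
$$
\begin{aligned}
x_{k+1}&=(I+\rho H)^{-1}(v_k-u_k+\rho b),\\
v_{k+1}&=W(x_{k+1}+u_k),\\
u_{k+1}&=u_k+x_{k+1}-v_{k+1}.
\end{aligned}\tag{3}
$$
We say that iterates *converge linearly* if, from every initialization, their distance to the limit decays geometrically. Throughout, we write
$$
c(\kappa)=\frac{\kappa-1}{\kappa+1},\qquad \theta=\frac1{1+2\alpha}.
$$

## III. Spectral and convergence results

It is natural to begin with Gershgorin disks, as in [3]. For NLM with a square window we have $W_{ii}\ge(2r+1)^{-d}$, and so $\lambda_{\min}(W)\ge-1+2(2r+1)^{-d}$. For a $21\times21$ window, this bound is $-439/441$. It is weak because it ignores the overlap between windows: most neighbors of a pixel are also neighbors of each other. The following result accounts for this exactly.

**Theorem 1.** *Suppose the window graph has an edge. Let $\beta$ be the largest adjacency eigenvalue of any of its induced bipartite subgraphs. Then the infimum of $\lambda_{\min}(W)$ over all completely positive affinities is $-c(\beta)$.*

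For a square window, the worst case no longer deteriorates as the radius grows.

**Theorem 2.** *Let $\Omega$ be the square window of radius $r$ in dimension $d$.*

*(i) If $G$ is completely positive, then $\lambda_{\min}(W)>-c(2^d)$. For every $r\ge1$ and $p\ge0$, the infimum of $\lambda_{\min}(W)$ for NLM, over all guides, bandwidths and sizes $N$, equals $-c(2^d)$.*

*(ii) If $G$ is positive semidefinite, then $\lambda_{\min}(W)>-c(3^d)$. The infimum of $\lambda_{\min}(W)$ over such affinities and all $N$ tends to $-c(3^d)$ as $r\to\infty$.*

For images, the two constants are $-3/5$ and $-4/5$. Thus the bound for NLM depends on more than the positive semidefiniteness of the Gaussian.

One might hope to do better with a round window. Let $\lambda_*(\Omega)$ be the infimum of $\lambda_{\min}(W)$ over all $N$ and all completely positive affinities. By the *directions* of $\Omega$, we mean the lines through the origin that contain a nonzero point of $\Omega$.

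**Theorem 3.** *Let $d=2$.*

*(i) If $\Omega$ has at least two directions, then $\lambda_*(\Omega)\le-1/2$. Equality holds for the hexagon $\{0,\pm(1,0),\pm(0,1),\pm(1,-1)\}$.*

*(ii) If $\Omega$ has at least four directions, then $\lambda_*(\Omega)\le-3/5$. This remains true when the infimum is restricted to NLM with any given patch size.*

Every square window has at least four directions and satisfies $\lambda_*=-3/5$, so it is optimal in this class.

We now turn to the algorithms, for which we need one condition on the data term.

**Assumption 4.** *The matrix $H$ is self-adjoint for the inner product $x^\top Dx'$, its eigenvalues lie in $[0,1]$, and $H\mathbf 1\ne0$.*

This holds for inpainting whenever some pixel is observed, since $H$ and $D$ are then both diagonal. It holds for the scaled algorithms whenever $\|A\|\le1$, $A\mathbf 1\ne0$ and $G_{ii}=1$. The second case includes deblurring and superresolution with NLM.

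**Theorem 5.** *Suppose the window is square and Assumption 4 holds. Let $\kappa=2^d$ if $G$ is completely positive, and $\kappa=3^d$ if it is only positive semidefinite.*

*(i) If $\alpha\le1/(\kappa-1)$ and $0<\gamma<1+\theta$, then PnP-FISTA converges linearly to $(I-P)^{-1}q$, the limit of PnP-ISTA.*

*(ii) If $0<\rho\le2\kappa/(\kappa-1)$, then PnP-ADMM converges linearly.*

For NLM, the constants are as follows.

| | Infimum of eigenvalues | Largest safe $\alpha$ | Largest safe $\rho$ |
|---|---|---|---|
| Signals ($d=1$) | $-1/3$ | $1$ | $4$ |
| Images ($d=2$) | $-3/5$ | $1/3$ | $8/3$ |
| Volumes ($d=3$) | $-7/9$ | $1/7$ | $16/7$ |

A single guide shows that all of them are optimal. It is the indicator function of the lattice
$$
\Lambda_r=\{rz:\ z\in\mathbb Z^d,\ z_1\equiv\dots\equiv z_d \pmod 2\}.\tag{4}
$$
For $d=2$, this is a diagonal pattern of dots, as in a halftone screen.

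**Theorem 6.** *Fix $r\ge1$ and $p\ge0$, and let $\kappa=2^d$. Consider inpainting with NLM, using the square window and the indicator of $\Lambda_r$ as guide. In each of the following cases, for all large $N$ and then all small $h$, the iterates are unbounded for almost every initialization:*

*(i) PnP-FISTA, standard or scaled, with $\alpha>1/(\kappa-1)$ and $0<\gamma\le1+\theta$, when no pixel of $\Lambda_r$ is observed;*

*(ii) PnP-ADMM with $\rho>2\kappa/(\kappa-1)$, when every pixel of $\Lambda_r$ is observed.*

*If $\gamma>1+\theta$, then PnP-FISTA is unbounded for almost every initialization already when $A=I$, whatever the guide.*

Finally, the sharp constant tells us the least damping that repairs the problem.

**Proposition 7.** *Let $d=2$, and let $W$ be NLM with a square window.*

*(i) All eigenvalues of $\frac38I+\frac58W$ are positive.*

*(ii) Suppose Assumption 4 holds and $0<\gamma\le1$. If the second update in (2) is replaced by*
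$$
x_{k+1}=\tfrac16v_k+\tfrac56(Pv_k+q),
$$
*then the iterates converge linearly to $(I-P)^{-1}q$ for every momentum $\alpha\le1$.*

*Neither statement holds for all guides if the weight $3/8$ or $1/6$ is made smaller.*

## IV. Discussion

The mechanism behind Theorem 6 can be checked by hand. Take a checkerboard guide and a $3\times3$ window. Away from the boundary, a pixel has affinity $1$ with its four diagonal neighbors, and some affinity $w\in(0,1)$ with the other four. For the stripe pattern $x_i=(-1)^{i_1}$, we get
$$
(Wx)_i=-\frac{3}{5+4w}\,x_i .
$$
The factor is below $-1/3$ for every bandwidth, and it tends to $-3/5$ as $h\to0$.

The value $-1/3$ is the stability boundary for full momentum (Lemma 10). It coincides with the worst case of NLM in one dimension, which is why PnP-FISTA is safe on signals. By Theorem 3, no window with two or more directions reaches it for all completely positive affinities. At the eigenvalue $-3/5$, the error of PnP-FISTA is asymptotically multiplied by about $-1.58$ per iteration.

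The divergence does not require much missing data. With a $21\times21$ window, $\Lambda_r$ contains one pixel in $200$, and we may observe all the others. The hypotheses of [3] then hold, so PnP-ISTA converges on the very problem on which PnP-FISTA diverges.

Nor does it require a special mask. Let $d=2$, $\alpha=1$ and $\gamma\le1$. Then $E=I-\gamma H$ is positive semidefinite, and $P=WE$ has the same eigenvalues as $E^{1/2}WE^{1/2}$. This has two consequences.

- **Random masks.** The proof of Lemma 8 gives a bandwidth and a finitely supported vector whose quotient in (1) is below $-1/3$. Its translates by $\Lambda_r$ have the same quotient away from the boundary. Suppose pixels are observed independently with a fixed probability in $(0,1)$. With probability tending to one as $N\to\infty$, some translate is supported on unobserved pixels. It is then fixed by $E^{1/2}$, so $P$ has an eigenvalue below $-1/3$.
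- **Small steps.** Let $\gamma<1$, and let $x$ attain the minimum in (1), which we take to be negative. Testing with $E^{-1/2}x$ gives $\lambda_{\min}(P)\le(1-\gamma)\lambda_{\min}(W)$. So for $\gamma<4/9$, the guide in Theorem 6 causes divergence with every mask.

The second argument, combined with Theorem 2(ii), shows that a positive semidefinite affinity can make PnP-FISTA diverge even in one dimension, for $\gamma<1/3$.

For $\alpha=0$, Theorem 5(i) gives the known range $0<\gamma<2$. Its new content is convergence with positive momentum when $K$ is indefinite. Likewise, Theorem 5(ii) should be compared with convergence for all $\rho>0$ when $K$ is positive definite [9]. The arXiv version of [8] lists the untapered window among the admissible choices, although its proofs use positive semidefiniteness. Theorem 6(i) shows that this choice has to be excluded there.

The thresholds are worst-case statements. We do not claim that natural images often come close to them.

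## V. Conclusion

The negative spectrum of standard NLM is bounded by a constant that depends only on the dimension. We found this constant, traced it to complete positivity, and showed that changing the window offers little improvement. It gives the exact ranges in which PnP-FISTA and PnP-ADMM converge for every guide, which settles the question in [3] for inpainting. Two questions remain:

(i) What is $\lambda_*(\Omega)$ for a large disk? A pixel then has at most five pairwise nonadjacent neighbors, so Theorems 1 and 3 place it in $[-2/3,-3/5]$.

(ii) What is the sharp constant in Theorem 2(ii) for a fixed radius?

## VI. Proofs

We write $|x|$ for the entrywise absolute value of $x$. Since $K$ is symmetric and nonnegative, the inequality $2|x_ix_j|\le x_i^2+x_j^2$ gives
$$
|x|^\top K|x|\le x^\top Dx.\tag{5}
$$

***Proof of Theorem 1.*** Put $c=c(\beta)$. Then $0\le c<1$ and $1+c=(1-c)\beta$. Fix $x$, and choose signs $s_i=\pm1$ with $x_i=s_i|x_i|$. Let $C_{ij}=s_is_j+c$ if $i-j\in\Omega$, and $C_{ij}=0$ otherwise. We claim that
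$$
z^\top Cz\ge0\qquad\text{for all } z\ge0.\tag{6}
$$

We use the mass-shifting argument of Motzkin and Straus [16]. Among the minimizers of $z^\top Cz$ on the probability simplex, choose one with the smallest support. Suppose the support contains adjacent pixels $i,j$ with $s_i=s_j$. Then $C_{ii}=C_{jj}=C_{ij}$, so the form is an affine function of the mass moved from $j$ to $i$. Mass can be moved in either direction and $z$ is a minimizer, so this function is constant. Moving all the mass gives a minimizer with smaller support, which is a contradiction.

Hence adjacent pixels in the support have opposite signs, and the support induces a bipartite graph. If $B$ is its adjacency matrix, then
$$
z^\top Cz=(1+c)\|z\|^2-(1-c)\,z^\top Bz\ge\big(1+c-(1-c)\beta\big)\|z\|^2=0 .
$$
This proves (6).

If $G=\phi\phi^\top$ with $\phi\ge0$, then (6) with $z_i=\phi_i|x_i|$ reads
$$
x^\top Kx+c\,|x|^\top K|x|\ge0 .
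$$
The left side is linear in $G$, so the inequality holds for every completely positive $G$. By (1) and (5), we get $\lambda_{\min}(W)\ge-c$.

For the converse, take an induced bipartite subgraph that attains $\beta$. Let $\phi\ge0$ be a unit eigenvector for $\beta$, extended by zero. Let $x$ equal $1$ and $-1$ on the two sides of the subgraph, and $0$ elsewhere. For $G=\phi\phi^\top+\varepsilon\mathbf 1\mathbf 1^\top$, we have $x^\top Kx\to1-\beta$ and $x^\top Dx\to1+\beta$ as $\varepsilon\to0$. ∎

The next lemma supplies all our examples with NLM weights.

**Lemma 8.** *Let $\Lambda\subseteq\mathbb Z^d$ be a lattice of full rank such that $\Lambda\cap\Omega$ has $\kappa\ge1$ nonzero points. Suppose some homomorphism $\chi:\Lambda\to\{\pm1\}$ equals $-1$ at all of them. Use NLM with the indicator of $\Lambda$ as guide, and any patch size.*

*As $h\to0$, the matrix $W$ tends to a matrix $W_0$ that is block diagonal with respect to $\Lambda$ and its complement. The least eigenvalue of the block on $\Lambda$ is at most $-c(\kappa)+o(1)$ as $N\to\infty$.*

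*Proof.* As $h\to0$, the entry $G_{ij}$ tends to $1$ if $\zeta_i=\zeta_j$, and to $0$ otherwise. Since $D_{ii}\ge1$, the matrices $K,D,W$ have limits $K_0,D_0,W_0$. The central entry of $\zeta_i$ determines whether $i\in\Lambda$, which gives the block structure.

Let $S$ be the set of $i\in\Lambda$ such that $i+\Omega$ lies in $\mathcal I$ and contains only pixels with unpadded patches. Unpadded patches centered on $\Lambda$ are all equal. So for $i\in S$, row $i$ of $K_0$ is the indicator of the $\kappa+1$ points of $\Lambda\cap(i+\Omega)$.

Let $x=\chi$ on $S$ and $x=0$ elsewhere. All but $O(N^{d-1})$ points of $S$ have their $\kappa$ lattice neighbors in $S$. Therefore
$$
x^\top K_0x=(1-\kappa)|S|+O(N^{d-1}),\qquad x^\top D_0x=(1+\kappa)|S| .
$$
Since $|S|$ has order $N^d$, the result follows. ∎

***Proof of Theorem 2(i).*** The window around a pixel is the union of $2^d$ closed orthants, and any two pixels in one orthant are adjacent. In an induced bipartite subgraph, a pixel therefore has at most one neighbor per orthant. So all degrees are at most $2^d$.

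In each connected component, a pixel with the largest first coordinate has all its neighbors in $2^{d-1}$ orthants. Thus no component is $2^d$-regular, and the Perron–Frobenius theorem gives $\beta<2^d$. The lower bound now follows from Theorem 1.

For sharpness, the nonzero points of $\Lambda_r\cap\Omega$ are the $2^d$ corners $(\pm r,\dots,\pm r)$. Apply Lemma 8 with $\chi(rz)=(-1)^{z_1}$, and use the continuity of eigenvalues as $h\to0$. ∎

***Proof of Theorem 2(ii).*** *Lower bound.* Write $G_{ij}=\langle g_i,g_j\rangle$, and split $x=x^+-x^-$ into its positive and negative parts. Put
$$
U=(x^+)^\top Kx^++(x^-)^\top Kx^-,\qquad V=2(x^+)^\top Kx^- .
$$
Then $x^\top Kx=U-V$ and $|x|^\top K|x|=U+V$.

Partition the pixels into cells $Q_m$ according to the value $m=\lfloor i/(r+1)\rfloor$, taken coordinatewise. Let $a_m^\pm=\sum_{i\in Q_m}x_i^\pm g_i$. Any two pixels in a cell are adjacent, and $G$ is entrywise nonnegative. Hence
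$$
U\ge\sum_m\big(\|a_m^+\|^2+\|a_m^-\|^2\big).
$$

Let $M_{mm'}=1$ if $\|m-m'\|_\infty\le1$, and $M_{mm'}=0$ otherwise. Adjacent pixels lie in cells with $M_{mm'}=1$, so
$$
V\le2\sum_{m,m'}M_{mm'}\langle a_m^+,a_{m'}^-\rangle\le\|M\|\sum_m\big(\|a_m^+\|^2+\|a_m^-\|^2\big)\le\|M\|\,U .
$$
The matrix $M$ is the $d$-th Kronecker power of a finite tridiagonal matrix of ones, so $1\le\|M\|<3^d$. The last display is equivalent to $U-V\ge-c(\|M\|)(U+V)$. Now use (1) and (5).

*Sharpness.* We construct a nonnegative positive definite sequence whose mass inside $[-r,r]$ is almost three times larger on odd integers than on even ones. The construction uses two classical inequalities [17, Part VI], valid for all $m\ge1$ and real $\xi$:
$$
\sum_{t=1}^m\frac{\cos t\xi}{t}\ge-1,\qquad\bigg|\sum_{t=1}^m\frac{\sin t\xi}{t}\bigg|\le1+\pi.\tag{7}
$$

Fix integers $L,m\ge2$, and let $r>2m$. For $1\le|t|\le m$, put
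$$
\nu(t)=\frac1{|t|},\qquad\eta(t)=\frac{(-1)^{r+t}}{t},
$$
and let both vanish at all other integers. With $w_l=\max\{1-|l|/L,\,0\}$, define
$$
g(t)=(2L+18)\,\mathbb 1[t=0]+\sum_{l\in\mathbb Z}w_l\,\nu(t-lr)+w_1\big(\eta(t-r)+\eta(-t-r)\big).
$$
This sequence is even and finitely supported. It is nonnegative because $|\eta|=\nu$.

Its Fourier transform is
$$
\hat g(\xi)=2L+18+F_L(r\xi)\,\hat\nu(\xi)+2w_1\operatorname{Re}\big(e^{-\mathrm i r\xi}\hat\eta(\xi)\big),
$$
where $F_L$ is the Fejér kernel, with values in $[0,L]$. By (7), we have $\hat\nu\ge-2$ and $|\hat\eta|\le2(1+\pi)$. Thus $\hat g\ge18-4(1+\pi)>0$, and $g$ is positive definite.

Let $\Sigma_0$ and $\Sigma_1$ be the sums of $g$ over the even and the odd integers in $[-r,r]$. The terms centered at $0$ contribute $\log m+O(1)$ to each sum. For $1\le s\le m$, the value of $g$ at $\pm(r-s)$ is $2w_1/s$ if $r-s$ is odd, and $0$ otherwise. No other points contribute. Hence
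$$
\Sigma_0=\log m+O(1),\qquad\Sigma_1=(1+2w_1)\log m+O(1),
$$
where the constants depend only on $L$. By choosing $L$ and then $m$ large, we can make $\Sigma_1/\Sigma_0$ arbitrarily close to $3$, uniformly in $r>2m$.

For $t\in\mathbb Z^d$, let $g_d(t)=g(t_1)\cdots g(t_d)$ if all coordinates of $t$ have the same parity, and $g_d(t)=0$ otherwise. The indicator of a subgroup is positive definite. By the Schur product theorem, $G_{ij}=g_d(i-j)+\varepsilon$ is therefore a positive semidefinite affinity for every $\varepsilon>0$.

Take $x_i=(-1)^{i_1}$. At $\varepsilon=0$ and away from the boundary,
$$
(Kx)_i=(\Sigma_0^d-\Sigma_1^d)\,x_i,\qquad D_{ii}=\Sigma_0^d+\Sigma_1^d .
$$
Letting $\varepsilon\to0$ and then $N\to\infty$, the quotient in (1) tends to $-c\big((\Sigma_1/\Sigma_0)^d\big)$. This can be made arbitrarily close to $-c(3^d)$. ∎

***Proof of Theorem 3.*** As in the construction of an Auerbach basis, choose $\omega_1,\omega_2\in\Omega$ to maximize $|\det(\omega_1,\omega_2)|$. The maximum is positive. Write points of the plane as $s\omega_1+t\omega_2$. By maximality, every point of $\Omega$ has $|s|,|t|\le1$. Also, $\omega_1+\omega_2$ and $\omega_1-\omega_2$ cannot both lie in $\Omega$, since their determinant is twice the maximum.

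Suppose neither lies in $\Omega$. Then the lattice generated by $\omega_1,\omega_2$ meets $\Omega$ only in $\{0,\pm\omega_1,\pm\omega_2\}$. Lemma 8, with $\kappa=4$ and $\chi=(-1)^{s+t}$, gives the bound $-3/5$ for NLM.

Otherwise, after changing the sign of $\omega_2$ if necessary, we have $\omega_3=\omega_1-\omega_2\in\Omega$. The lattice now meets $\Omega$ in $\{0,\pm\omega_1,\pm\omega_2,\pm\omega_3\}$. The steps $\omega_1,-\omega_2,-\omega_3$ each increase $s-t$ by $1$ modulo $3$, and their negatives decrease it by $1$. So the lattice points with $s-t\not\equiv0\pmod3$ induce a $3$-regular bipartite graph. Its restriction to $\mathcal I$ has average degree $3-o(1)$. Thus $\beta\ge3-o(1)$, and Theorem 1 gives $\lambda_*(\Omega)\le-1/2$.

For the hexagon in the statement, the six neighbors of a pixel form a cycle, so at most three are pairwise nonadjacent. Hence $\beta\le3$, and (i) is proved.

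It remains to prove (ii) when $\omega_3\in\Omega$. The points $\pm\omega_1,\pm\omega_2,\pm\omega_3$ are the vertices of a hexagon. Any two consecutive vertices attain the maximal determinant and have their difference in $\Omega$. A fourth direction passes strictly between two consecutive vertices. After relabeling, we may therefore assume that $\Omega$ contains a point $\omega=s\omega_1+t\omega_2$ with $s,t>0$. Choose such a point with $s+t$ maximal.

Consider a point $m\omega+m'\omega_3$ with integers $m\ge0$ and $m'$. Its coordinates are $(ms+m',\,mt-m')$. It lies outside $\Omega$ in each of the following cases:

- $m\ge1$ and $m'\ne0$, since one coordinate exceeds $1$;
- $m\ge2$ and $m'=0$, by the choice of $\omega$;
- $m=0$ and $|m'|\ge2$, since the coordinates exceed $1$ in absolute value.

By symmetry, the lattice generated by $\omega,\omega_3$ meets $\Omega$ only in $\{0,\pm\omega,\pm\omega_3\}$. Apply Lemma 8 with $\kappa=4$ and $\chi=(-1)^{m+m'}$. ∎

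Both algorithms involve a product of two self-adjoint matrices. Both factors may be indefinite, so the product may have nonreal eigenvalues. The next lemma is an elementary estimate of the kind obtained from scaled relative graphs [18].

**Lemma 9.** *Let $X,Y$ be self-adjoint for a common inner product, with eigenvalues in $[-a_1,1]$ and $[-a_2,1]$ respectively. Suppose that $a_1,a_2\ge0$, that $a_1a_2<1$, and that $X,Y$ have no common nonzero fixed vector. Then every nonreal eigenvalue $\lambda$ of $XY$ satisfies $|\lambda|^2\le a_1a_2$, and every real one lies in $[-\max\{a_1,a_2\},\,1)$.*

*Proof.* Work in the complexified space. Let $XYx=\lambda x$ with $\|x\|=1$. Put $z=Yx$ and $\tau=\langle x,Yx\rangle\in[-a_2,1]$. Then $\langle z,Xz\rangle=\lambda\tau$ is real.

The spectral bounds give $X^2\preceq(1-a_1)X+a_1I$ and $Y^2\preceq(1-a_2)Y+a_2I$. Applying these to $z$ and $x$, we obtain
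$$
|\lambda|^2=\|Xz\|^2\le(1-a_1)\lambda\tau+a_1(1-a_2)\tau+a_1a_2.\tag{8}
$$
If $\lambda$ is not real, then $\tau=0$, and the first claim follows.

Let $\lambda$ be real. The right side of (8) is affine in $\tau$, so (8) also holds with $\tau=1$ or with $\tau=-a_2$. These cases read $(\lambda-1)(\lambda+a_1)\le0$ and $(\lambda+a_2)(\lambda-a_1a_2)\le0$. Hence $-\max\{a_1,a_2\}\le\lambda\le1$.

If $\lambda=1$, then (8) becomes $1\le(1-a_1a_2)\tau+a_1a_2$, which forces $\tau=1$. Then $Yx=x$ and $Xx=x$, a contradiction. ∎

The passage to the limit in the first part of the next lemma follows [8].

**Lemma 10.** *Consider (2) with an arbitrary real matrix $P$.*

*(i) If every eigenvalue of $P$ lies in $[0,1)$ or has modulus less than $\theta$, then $x_k$ converges linearly to $(I-P)^{-1}q$.*

*(ii) If $P$ has a real eigenvalue $\lambda<-\theta$, then $x_k$ is unbounded for almost every $x_0$.*

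*Proof.* (i) The errors $e_k=x_k-(I-P)^{-1}q$ satisfy
$$
e_{k+1}=P\big((1+\alpha_k)e_k-\alpha_ke_{k-1}\big).\tag{9}
$$
The companion matrices of this recursion converge. The eigenvalues $\mu$ of their limit solve
$$
\mu^2-\lambda(1+\alpha)\mu+\lambda\alpha=0,
$$
where $\lambda$ ranges over the eigenvalues of $P$.

If $|\mu|\ge1$, then $|\mu|^2\le|\lambda|(1+2\alpha)|\mu|$, and so $|\lambda|\ge\theta$. If $\lambda\in[0,1)$, the quadratic is positive at $\pm1$ and its constant term lies in $[0,1)$, so both roots lie in the open unit disk. Thus the limit has spectral radius less than $1$, and it is a strict contraction in some norm. In that norm, the companion matrices are eventually contractions with a common factor less than $1$.

(ii) The difference of two trajectories satisfies (9). Start it at a real eigenvector $e_0=e_{-1}$ for $\lambda$, and write $e_k=(-1)^kf_ke_0$. Then $f_0=1$, $f_1=|\lambda|$, and
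$$
f_{k+1}=|\lambda|\big((1+\alpha_k)f_k+\alpha_kf_{k-1}\big)\qquad(k\ge1).
$$
All the $f_k$ are positive. Since $|\lambda|(1+2\alpha)>1$, there is $\delta>1$ such that $f_{k+1}\ge\delta\min\{f_k,f_{k-1}\}$ for all large $k$. Hence $f_k\to\infty$.

The initializations with bounded trajectories form an affine subspace or the empty set. We have shown that they are not the whole space, so they have measure zero. ∎

***Proof of Theorem 5.*** The window graph is connected, so the fixed vectors of $W$ are the constants. By Assumption 4, no nonzero constant lies in the kernel of $H$. By Theorem 2, $\lambda_{\min}(W)>-c(\kappa)$.

(i) The condition $\alpha\le1/(\kappa-1)$ is equivalent to $c(\kappa)\le\theta$. Apply Lemma 9 with
$$
X=W,\quad Y=I-\gamma H,\quad a_1=\max\{0,-\lambda_{\min}(W)\},\quad a_2=\max\{0,\gamma-1\}.
$$
Both $a_1$ and $a_2$ are less than $\theta\le1$. So each eigenvalue of $P$ lies in $[0,1)$ or has modulus less than $\theta$, and Lemma 10(i) applies.

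(ii) Put $z_{k+1}=x_{k+1}+u_k$. For $k\ge1$, we have $v_k=Wz_k$ and $u_k=(I-W)z_k$. Substituting in (3) gives $z_{k+1}=Rz_k+\text{const}$, where
$$
R=\tfrac12(I+XY),\qquad X=2(I+\rho H)^{-1}-I,\qquad Y=2W-I.\tag{10}
$$
The fixed vectors of $X$ form the kernel of $H$. We may take
$$
a_1=\max\Big\{0,\frac{\rho-1}{\rho+1}\Big\}\le\frac{\kappa+1}{3\kappa-1},\qquad a_2=\max\{0,1-2\lambda_{\min}(W)\}<\frac{3\kappa-1}{\kappa+1}.
$$
The first inequality is the hypothesis on $\rho$. Thus $a_1a_2<1$ and $a_1,a_2<3$.

By Lemma 9, the eigenvalues of $XY$ lie in the open unit disk or in $(-3,1)$. Hence $R$ has spectral radius less than $1$. So $z_k$ converges linearly, and so do $v_k$, $u_k$ and $x_k$. ∎

***Proof of Theorem 6.*** Put $c=c(2^d)$. By Lemma 8 and Theorem 2(i), the block of $W_0$ on $\Lambda_r$ has an eigenvalue $\lambda_0$ that tends to $-c$ as $N\to\infty$.

(i) Here $\theta<c$, so $\theta<\sqrt{c\theta}<c$. Take $N$ so large that $\lambda_0<-\sqrt{c\theta}$. In both the standard and the scaled algorithm, $H$ is diagonal and vanishes on $\Lambda_r$. Hence $\lambda_0$ is an eigenvalue of the limit of $P$ as $h\to0$.

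For small $h$, the matrix $P$ therefore has an eigenvalue $\lambda$ close to $\lambda_0$, with negative real part and $|\lambda|^2>c\theta$. Lemma 9, with $a_1=c$ and $a_2=\theta$, shows that $\lambda$ is real. Thus $\lambda<-\theta$, and Lemma 10(ii) applies.

(ii) On $\Lambda_r$, the matrix $X$ in (10) is multiplication by $(1-\rho)/(1+\rho)$. So the limit of $R$ as $h\to0$ has the eigenvalue
$$
\frac12\Big(1+\frac{\rho-1}{\rho+1}\,(1-2\lambda_0)\Big).
$$
This exceeds $1$ for large $N$, because $\rho>2\kappa/(\kappa-1)$. For small $h$, the spectral radius of $R$ then exceeds $1$, and $R^kz$ is unbounded for some real $z$.

Changing $(v_0,u_0)$ by $(Wz,(I-W)z)$ changes $v_k+u_k$ by $R^kz$. As in Lemma 10, the initializations with bounded trajectories have measure zero.

Finally, if $A=I$, then $P=(1-\gamma)W$ has the eigenvalue $1-\gamma$. This is less than $-\theta$ when $\gamma>1+\theta$, and Lemma 10(ii) applies. ∎

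***Proof of Proposition 7.*** Part (i) and the optimality of $3/8$ follow from Theorem 2(i), since $\frac38-\frac58\cdot\frac35=0$.

For (ii), Lemma 9 with $a_2=0$ shows that the eigenvalues of $P$ are real and lie in $(-3/5,1)$. Those of $\frac16I+\frac56P$ therefore lie in $(-1/3,1)$. Since $\theta\ge1/3$, Lemma 10(i) gives linear convergence. The damped map has the same fixed point as $x\mapsto Px+q$.

The proof of Theorem 6(i) produces matrices $P$ with real eigenvalues arbitrarily close to $-3/5$. With a weight smaller than $1/6$, the damped matrix then has an eigenvalue below $-1/3$. By Lemma 10(ii), the iteration with $\alpha=1$ diverges. ∎

## References

[1] S. Sreehari et al., "Plug-and-play priors for bright field electron tomography and sparse interpolation," *IEEE Trans. Comput. Imaging*, vol. 2, 2016.

[2] A. Buades, B. Coll, and J.-M. Morel, "A non-local algorithm for image denoising," *Proc. IEEE CVPR*, 2005.

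[3] R. G. Gavaskar and K. N. Chaudhury, "Plug-and-play ISTA converges with kernel denoisers," arXiv:2004.03145, 2020.

[4] C. D. Athalye, K. N. Chaudhury, and B. Kumar, "On the contractivity of plug-and-play operators," arXiv:2309.16899, 2023.

[5] D. Banerjee and K. N. Chaudhury, "On the Schur stability of some image reconstruction operators," arXiv:2509.06715, 2025.

[6] P. Nair, R. G. Gavaskar, and K. N. Chaudhury, "Fixed-point and objective convergence of plug-and-play algorithms," arXiv:2104.10348, 2021.

[7] R. G. Gavaskar, C. D. Athalye, and K. N. Chaudhury, "On plug-and-play regularization using linear denoisers," arXiv:2105.05177, 2021.

[8] A. Sinha and K. N. Chaudhury, "FISTA iterates converge linearly for denoiser-driven regularization," arXiv:2411.10808, 2024.

[9] A. Sinha, B. Kumar, C. D. Athalye, and K. N. Chaudhury, "Linear convergence of plug-and-play algorithms with kernel denoisers," arXiv:2505.15318, 2025.

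[10] L. Liu and B. Ning, "The largest Laplacian eigenvalue of induced-$K_{1,r}$-free graphs," arXiv:2607.09390, 2026.

[11] R. Adak, A. Jayarajan, M. R. Kannan, and R. Roy, "Local refinements of spectral bounds for $K_{2,t}$-free and induced $K_{1,t}$-free graphs," arXiv:2612.45332.

[12] R. Siegmund-Schultze and H. von Weizsäcker, "Level crossing probabilities I: One-dimensional random walks and symmetrization," arXiv:math/0406392, 2004.

[13] Z. Dong, J. Li, and W. V. Li, "A note on distribution-free symmetrization inequalities," *J. Theoret. Probab.*, vol. 28, 2015.

[14] A. Efimov, M. Gaál, and Sz. Gy. Révész, "On integral estimates of non-negative positive definite functions," arXiv:1612.00235, 2016.

[15] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[16] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

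[17] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*. Springer, 1976.

[18] E. K. Ryu, R. Hannah, and W. Yin, "Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry," *Math. Program.*, vol. 194, 2022.
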